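\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[square,sort,comma,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm d}

\title{Short Proofs of Convexity and Convergence\\ for Distributional Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Wei and Liang that a class of $\phi$-divergences is convex in the parameter of every log-concave family. Their hypothesis says that a single nonnegative weight is non-increasing. Freezing this weight bounds the divergence from below by a weighted cross-entropy, and convexity follows. A three-point example shows that the hypothesis is also necessary. We then prove their convergence theorem for projected stochastic gradient updates by adding two inequalities for the mean of the next iterate. This argument has no noise cross term and yields a smaller constant. Their sampling guarantees are included, so that the whole route from the divergence to the quality of sampled solutions is self-contained.
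\end{abstract}

\section{Introduction}

Many methods for discrete optimization maintain a probability distribution over candidate solutions and move it toward good ones. The cross-entropy method is a standard example~\citep{rubinstein1999,deboer2005}. Such methods are easiest to analyze when the problem of fitting the distribution is convex. For the cross-entropy method this is immediate whenever each probability is log-concave in the parameter, because the objective is a nonnegative combination of negative log-probabilities.

Wei and Liang~\citep{weiliang2026} place these methods in a common framework, \emph{parametric distributional lifting} (PDL). Their theory has three parts. A convexity theorem~\citep[Theorem~2]{weiliang2026} identifies divergences for which the lifted problem is convex. A convergence theorem~\citep[Theorem~4]{weiliang2026} bounds the error of stochastic gradient updates on a convex lifted problem. A sampling bound~\citep[Theorem~1]{weiliang2026} converts a small lifted objective into good samples. The convexity theorem is the only one of the three with a substantial proof in their paper, and we take it as the main theorem. Since their abstract emphasizes the other two, we prove all three at full strength.

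First, we reduce the convexity theorem to the cross-entropy case (Theorem~\ref{thm:conv}). The proof checks the sign of one derivative and bounds one integral. It needs no analysis of a limit at zero, no exponential change of variable, and no composition rule. Second, we prove the convergence theorem by taking expectations before combining inequalities (Theorem~\ref{thm:sgd}). The computation is about as long as the classical one, but it has no noise term to split and absorb, and it improves the factor $1/(1-\eta L)$ in~\citep{weiliang2026} to $1+\eta L$. The sampling bound already has a one-line proof, and we claim no simplification of it.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:existing} describes the known arguments. Sections~\ref{sec:conv} and~\ref{sec:sgd} treat convexity and convergence, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}, and none invokes a result of~\citep{weiliang2026}.

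\paragraph{Notation.}
The set $\X\subseteq\mathbb Z^n$ may be infinite, and $\mathcal P(\X)$ is the set of distributions on it. We write $\TV(\mu,\nu):=\sup_{\X'\subseteq\X}|\mu(\X')-\nu(\X')|$. For a metric $d_\X$ on $\X$, the distance $W_1(\mu,\nu)$ is the infimum of $\E\,d_\X(X,X')$ over couplings $(X,X')$ of $\mu$ and $\nu$. Norms are Euclidean, and $\Pi$ is the projection onto the parameter set $\Theta$. For a random vector $Z$ we put $\Var Z:=\E\|Z-\E Z\|^2$, so that
\begin{equation}\label{eq:bv}
\E\|Z-u\|^2=\|\E Z-u\|^2+\Var Z\qquad\text{for every fixed }u.
\end{equation}

\section{The Lifted Problem}\label{sec:setting}

Let $\tilde f$ be an objective on $\X$ with minimizer $x^\ast$, and let $\X_\delta:=\{x\mid\tilde f(x)\le\tilde f(x^\ast)+\delta\}$. We use the terminology of~\citep{weiliang2026}. The temperature of the reference measure is fixed throughout and dropped from the notation.

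\begin{definition}[Lifted Objective]
Fix a reference measure $\Prob\in\mathcal P(\X)$, a family $\pi_\theta\in\mathcal P(\X)$ indexed by $\Theta\subseteq\R^d$, and a nonnegative discrepancy $D$. The \emph{lifted objective} is $F(\theta):=D(\pi_\theta,\Prob)$. The discrepancy is \emph{TV-dominant} if $\TV\le h\circ D$ for a non-decreasing $h$ with $h(0)=0$.
\end{definition}

The next statement explains why one minimizes $F$.

\begin{restatable}[Wei and Liang]{theorem}{samplingthm}\label{thm:sampling}
If $D$ is TV-dominant with function $h$ and $F(\theta)\le\varepsilon$, then $\pi_\theta(\X')\ge\Prob(\X')-h(\varepsilon)$ for every $\X'\subseteq\X$, and in particular for $\X'=\X_\delta$.
\end{restatable}

\section{Existing Proofs}\label{sec:existing}

\subsection{Convexity by Composition}

Ryu and Boyd~\citep[Theorem~1]{ryuboyd2014} show that the variance of an importance-sampling estimator is convex in the natural parameter of an exponential family. This is the reverse $\chi^2$ case, and they remark that convexity also holds for R\'enyi divergences of order at least one. Their proof composes the exponential function with the convex function $-\log\pi_\theta(x)$.

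The only proof we know for general $\phi$-divergences is that of Wei and Liang, which also proceeds by composition. They first bound $B(r):=\phi(r)-r\phi'(r)$ near zero to obtain a finite limit $B_0$, and derive a two-sided estimate for $B_0-B(r)$. They then introduce $s\mapsto e^{-s}[\phi(e^s)-B_0]$ and differentiate it twice to show that it is non-decreasing and convex. Finally, they rewrite the divergence in terms of this function and apply the composition rule.

\subsection{Convergence by Pathwise Estimates}

Wei and Liang obtain smoothness of $F$ from two lemmas, the first modeled on a bound in~\citep[Lemma~2.1]{dx2023}. For the rest of the convergence proof they refer to standard arguments. The classical argument~\citep{lan2012,dekel2012} works pathwise. It splits the inner product between the gradient noise and the new iterate into a martingale difference and a remainder. The remainder is absorbed by a weighted Young inequality, which produces the factor $1/(1-\eta L)$.

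Atchad\'e, Fort, and Moulines~\citep[Theorem~3]{afm2017} instead compare the new iterate with the noiseless projected step, which gives the factor $2$ for $\eta\le1/L$. We borrow this comparison to bound a variance. Without constraints, the one-step inequality with factor $1+\eta L$ is a case of a result of Taylor and Bach~\citep[Theorem~5]{taylorbach2019}. Condat and Richt\'arik~\citep{condat2026} use a pathwise inequality to analyze the last iterate of the proximal method.

\section{Convexity via Cross-Entropy Comparison}\label{sec:conv}

In this section $\Theta$ is convex, $\Prob$ and all $\pi_\theta$ have full support, and
\begin{equation}\label{eq:F}
F(\theta)=D_\phi(\Prob\|\pi_\theta)=\sum_{x\in\X}\pi_\theta(x)\,\phi\!\left(\frac{\Prob(x)}{\pi_\theta(x)}\right),
\end{equation}
where $\phi:(0,\infty)\to\R$ is convex and twice continuously differentiable. Since $\phi$ lies above an affine function, the sum is well defined in $(-\infty,+\infty]$.

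\subsection{Sufficiency}

The following is~\citep[Theorem~2]{weiliang2026}. It assumes no differentiability of $\theta\mapsto\pi_\theta$.

\begin{restatable}[Wei and Liang]{theorem}{convthm}\label{thm:conv}
Suppose that $\theta\mapsto\pi_\theta(x)$ is log-concave for each $x\in\X$ and that
\begin{equation}\label{eq:cond}
A(r):=\int_0^r t\phi''(t)\dd t\;\le\;r^2\phi''(r)\qquad\text{for all }r>0.
\end{equation}
Then the function $F$ in~\eqref{eq:F} is convex. Condition~\eqref{eq:cond} is satisfied if $r\phi''(r)$ is non-decreasing.
\end{restatable}

The proof reads~\eqref{eq:cond} as saying that the weight $w(q):=qA(p/q)$ is non-increasing in $q$ for each $p>0$. Up to an additive constant, $-w(q)/q$ is the derivative of the summand $q\phi(p/q)$. Replacing $w$ by its value at one point therefore gives a logarithmic lower bound on the summand. For finite $\X$, these bounds add up to
\[
F(\theta')\;\ge\;F(\theta)+\sum_{x\in\X}w_x\log\frac{\pi_\theta(x)}{\pi_{\theta'}(x)},
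\qquad
w_x:=\pi_\theta(x)\,A\!\left(\frac{\Prob(x)}{\pi_\theta(x)}\right)\ge0 .
\]
As a function of $\theta'$, the right side is a cross-entropy objective plus a constant. It is convex and touches $F$ at the arbitrary point $\theta$, so $F$ is convex. For the reverse KL divergence, $w_x=\Prob(x)$ and the bound is an identity. For the reverse $\chi^2$ divergence, $w_x=\Prob(x)^2/\pi_\theta(x)$.

\begin{remark}
Cancelling the additive constant through $\sum_x\pi_\theta(x)=1$ is an idea from the proof of Wei and Liang. Our constant equals their $B_0$, and under $s=\log(p/q)$ our inequality~\eqref{eq:key} becomes the tangent inequality for their auxiliary function. The saving is that~\eqref{eq:key} can be read off directly and is all that the theorem needs. The auxiliary function does not have to be found, differentiated, or composed.
\end{remark}

\subsection{Necessity}

No weaker condition on $\phi$ gives convexity for all log-concave families.

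\begin{restatable}{proposition}{necprop}\label{prop:nec}
Let $|\X|=3$ and $\Theta=[-1,1]$. If~\eqref{eq:F} is convex for every fully supported $\Prob$ and every fully supported log-concave family $\pi_\theta$, then~\eqref{eq:cond} holds.
\end{restatable}

\section{Convergence via the Mean Iterate}\label{sec:sgd}

We now return to a general discrepancy, under the assumptions of~\citep[Section~5]{weiliang2026}. The set $\Theta$ is nonempty, closed, and convex, each $\pi_\theta$ has full support, and $F$ can be differentiated by the chain rule. Thus
\[
\nabla F(\theta)=\sum_{x}\partial_\pi D(\pi_\theta,\Prob)(x)\,\nabla_\theta\pi_\theta(x)=\E_{x\sim\pi_\theta}G(\theta,x),
\]
where $G(\theta,x):=\partial_\pi D(\pi_\theta,\Prob)(x)\,\nabla_\theta\log\pi_\theta(x)$. The regularity conditions are that, for all $\theta,\theta'\in\Theta$ and $x,x'\in\X$,
\begin{equation}\label{eq:reg}
\begin{aligned}
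W_1(\pi_\theta,\pi_{\theta'})&\le\gamma\|\theta-\theta'\|,&
\|G(\theta,x)-G(\theta,x')\|&\le\beta\,d_\X(x,x'),\\
\|G(\theta,x)-G(\theta',x)\|&\le L_G\|\theta-\theta'\|,\quad&
\E_{x\sim\pi_\theta}\|G(\theta,x)-\nabla F(\theta)\|^2&\le\sigma^2 .
\end{aligned}
\end{equation}
Starting from $\theta_0\in\Theta$, iteration $t$ draws $K$ fresh independent samples $x_{t,k}\sim\pi_{\theta_t}$ and sets
\[
\theta_{t+1}=\Pi(\theta_t-\eta\hat g_t),\qquad \hat g_t=\frac1K\sum_{k=1}^KG(\theta_t,x_{t,k}).
\]
The next theorem bounds the error of the average $\bar\theta_T:=\frac1T\sum_{t=1}^T\theta_t$.

\begin{restatable}{theorem}{sgdthm}\label{thm:sgd}
Let $F$ be convex with minimizer $\theta^\star$ over $\Theta$, and assume~\eqref{eq:reg}. Put $L:=L_G+\beta\gamma$ and $R:=\|\theta_0-\theta^\star\|$. For $0<\eta\le1/L$ and $T\ge1$,
\[
\E F(\bar\theta_T)-F(\theta^\star)\le\frac{R^2}{2\eta T}+\frac{\eta(1+\eta L)\sigma^2}{2K}.
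\]
The right side is at most a given $\varepsilon>0$ when
\begin{equation}\label{eq:choice}
\eta=\min\left\{\frac1{2L},\frac{K\varepsilon}{2\sigma^2}\right\},\qquad
T\ge\max\left\{\frac{2LR^2}{\varepsilon},\frac{2\sigma^2R^2}{K\varepsilon^2}\right\}.
\end{equation}
\end{restatable}

Since $1+\eta L\le1/(1-\eta L)$ for $\eta<1/L$, this contains~\citep[Theorem~4]{weiliang2026}. The proof bounds the expected objective and the expected squared distance to $\theta^\star$ in terms of the conditional mean of $\theta_{t+1}$. That mean drops out when the two bounds are added. Together with Theorem~\ref{thm:sampling}, the result gives Wei and Liang's iteration bound for sampling quality.

\begin{restatable}[Wei and Liang]{corollary}{samplingcor}\label{cor:sampling}
In the setting of Theorem~\ref{thm:sgd}, let $D$ be TV-dominant with concave $h$. Suppose that $s>F(\theta^\star)$ and $h(s)\le\Prob(\X_\delta)-p$. If~\eqref{eq:choice} holds with $\varepsilon=s-F(\theta^\star)$, then a sample from $\pi_{\bar\theta_T}$ lies in $\X_\delta$ with probability at least $p$.
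\end{restatable}

\section{Conclusion}\label{sec:conc}

The convexity theorem for PDL follows from the monotonicity of one weight, and this monotonicity characterizes the smooth divergences that are convex over all log-concave families. The convergence theorem follows from two bounds on the mean iterate. Our necessity example does not address narrower classes, such as exponential families, for which the exact condition on $\phi$ is a separate question.

\begin{thebibliography}{10}

\bibitem{afm2017}
Y.~F. Atchad\'e, G.~Fort, and E.~Moulines.
On perturbed proximal gradient algorithms.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1402.2365.

\bibitem{condat2026}
L.~Condat and P.~Richt\'arik.
Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent.
arXiv:2611.32428, 2026.

\bibitem{deboer2005}
P.-T. de~Boer, D.~P. Kroese, S.~Mannor, and R.~Y. Rubinstein.
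A tutorial on the cross-entropy method.
\emph{Annals of Operations Research}, 134:19--67, 2005.

\bibitem{dekel2012}
O.~Dekel, R.~Gilad-Bachrach, O.~Shamir, and L.~Xiao.
Optimal distributed online prediction using mini-batches.
\emph{Journal of Machine Learning Research}, 13:165--202, 2012.

\bibitem{dx2023}
D.~Drusvyatskiy and L.~Xiao.
Stochastic optimization with decision-dependent distributions.
\emph{Mathematics of Operations Research}, 48, 2023. arXiv:2011.11173.

\bibitem{lan2012}
G.~Lan.
An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133:365--397, 2012.

\bibitem{rubinstein1999}
R.~Y. Rubinstein.
The cross-entropy method for combinatorial and continuous optimization.
\emph{Methodology and Computing in Applied Probability}, 1:127--190, 1999.

\bibitem{ryuboyd2014}
E.~K. Ryu and S.~P. Boyd.
Adaptive importance sampling via stochastic convex programming.
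arXiv:1412.4845, 2014.

\bibitem{taylorbach2019}
A.~Taylor and F.~Bach.
Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.00947.

\bibitem{weiliang2026}
N.~Wei and J.~Liang.
Distributional lifting for discrete optimization.
arXiv preprint, October 2026.

\end{thebibliography}

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\samplingthm*
\begin{proof}
As in~\citep{weiliang2026}, $\Prob(\X')-\pi_\theta(\X')\le\TV(\pi_\theta,\Prob)\le h(F(\theta))\le h(\varepsilon)$.
\end{proof}

\convthm*
\begin{proof}
The function $\phi(r)-r\phi'(r)+A(r)$ has derivative zero, so it is a constant $c$. Fix $p>0$ and put $w(q):=qA(p/q)\ge0$. With $r=p/q$,
\[
\frac{\mathrm d}{\mathrm dq}\bigl[q\phi(p/q)\bigr]=c-\frac{w(q)}q,
\qquad
w'(q)=A(r)-r^2\phi''(r)\le0 .
\]
Hence, for positive $q$ and $q_0$ in either order,
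\begin{equation}\label{eq:key}
q\phi(p/q)-q_0\phi(p/q_0)-c(q-q_0)=\int_q^{q_0}\frac{w(u)}u\dd u\;\ge\;w(q_0)\log\frac{q_0}q .
\end{equation}
Let $\vartheta_0=\lambda_1\vartheta_1+\lambda_2\vartheta_2$ be a convex combination in $\Theta$, and take $p=\Prob(x)$ and $q_i=\pi_{\vartheta_i}(x)$. Average~\eqref{eq:key} over $q=q_1,q_2$ with weights $\lambda_1,\lambda_2$. The averaged right side is nonnegative by log-concavity, so
\[
\lambda_1q_1\phi(p/q_1)+\lambda_2q_2\phi(p/q_2)\ge q_0\phi(p/q_0)+c(\lambda_1q_1+\lambda_2q_2-q_0).
\]
The last term sums to zero over $x$, which gives $\lambda_1F(\vartheta_1)+\lambda_2F(\vartheta_2)\ge F(\vartheta_0)$.

For the final claim, bound the integrand in~\eqref{eq:cond} by its value at $t=r$.
\end{proof}

\necprop*
\begin{proof}
Fix $r>0$ and $0<s<\min\{r,1\}$. For small $a>0$, the distributions
\[
\Prob=\left(ar,\ \tfrac s2,\ 1-ar-\tfrac s2\right),\qquad
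\pi_\theta=\left(ae^\theta,\ \tfrac12+a-ae^\theta,\ \tfrac12-a\right)
\]
have full support. The coordinates of $\pi_\theta$ are log-affine, concave, and constant, respectively, so all are log-concave. With $\rho=p/q$, the first two derivatives of $q\mapsto q\phi(p/q)$ are $B(\rho):=\phi(\rho)-\rho\phi'(\rho)$ and $\rho^2\phi''(\rho)/q$. At $\theta=0$ the first two coordinates have ratios $r$ and $s$, so
\[
0\le F''(0)/a=r^2\phi''(r)+B(r)-B(s)+2as^2\phi''(s).
\]
Since $B(r)-B(s)=-\int_s^rt\phi''(t)\dd t$, letting $a\downarrow0$ and then $s\downarrow0$ gives~\eqref{eq:cond}.
\end{proof}

\sgdthm*
\begin{proof}
For any coupling $(X,X')$ of $\pi_\theta$ and $\pi_{\theta'}$,
\[
\|\nabla F(\theta)-\nabla F(\theta')\|\le\E\|G(\theta,X)-G(\theta',X')\|\le L_G\|\theta-\theta'\|+\beta\,\E\,d_\X(X,X').
\]
Taking the infimum over couplings shows that $\nabla F$ is $L$-Lipschitz. Integration along a segment then gives $F(y)\le F(\theta)+\langle\nabla F(\theta),y-\theta\rangle+\frac L2\|y-\theta\|^2$ for $\theta,y\in\Theta$. Convexity gives $F(\theta)\le F(\theta^\star)+\langle\nabla F(\theta),\theta-\theta^\star\rangle$, and so
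\begin{equation}\label{eq:upper}
F(y)-F(\theta^\star)\le\langle\nabla F(\theta),y-\theta^\star\rangle+\tfrac L2\|y-\theta\|^2 .
\end{equation}

We use two textbook properties of the projection onto a closed convex set: it is $1$-Lipschitz, and $\|\Pi z-u\|^2\le\|z-u\|^2-\|z-\Pi z\|^2$ for $u\in\Theta$. Condition on the history before iteration $t$, and write
\[
\theta=\theta_t,\qquad g=\nabla F(\theta),\qquad z=\theta-\eta\hat g_t,\qquad y=\Pi z=\theta_{t+1},\qquad m=\E y .
\]
Then $\E z=\theta-\eta g$ and $v:=\Var z\le\eta^2\sigma^2/K$. Moreover, $\Var y\le\E\|\Pi z-\Pi(\E z)\|^2\le v$. By~\eqref{eq:upper} and~\eqref{eq:bv},
\begin{equation}\label{eq:value}
\E F(y)-F(\theta^\star)\le\langle g,m-\theta^\star\rangle+\tfrac L2\bigl(\|m-\theta\|^2+v\bigr).
\end{equation}
By the projection inequality and~\eqref{eq:bv},
\begin{equation}\label{eq:dist}
\begin{aligned}
\E\|y-\theta^\star\|^2&\le\E\|z-\theta^\star\|^2-\E\|z-y\|^2\\
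&\le\|\theta-\eta g-\theta^\star\|^2+v-\|\theta-\eta g-m\|^2\\
&=\|\theta-\theta^\star\|^2-2\eta\langle g,m-\theta^\star\rangle-\|m-\theta\|^2+v .
\end{aligned}
\end{equation}
Add $2\eta$ times~\eqref{eq:value} to~\eqref{eq:dist}. Since $\eta L\le1$,
\[
2\eta\bigl(\E F(y)-F(\theta^\star)\bigr)+\E\|y-\theta^\star\|^2\le\|\theta-\theta^\star\|^2+(1+\eta L)\,\eta^2\sigma^2/K .
\]
Both terms on the left are nonnegative, so their total expectations are finite by induction. Take total expectations, sum over $t=0,\dots,T-1$, and divide by $2\eta T$. The stated bound follows from $F(\bar\theta_T)\le\frac1T\sum_{t=1}^TF(\theta_t)$. Under~\eqref{eq:choice} we have $T\ge R^2/(\eta\varepsilon)$ and $\eta\sigma^2/K\le\varepsilon/2$, so each of its two terms is at most $\varepsilon/2$.
\end{proof}

\samplingcor*
\begin{proof}
We follow~\citep{weiliang2026}. Theorem~\ref{thm:sgd} gives $\E F(\bar\theta_T)\le s$. By Theorem~\ref{thm:sampling} and Jensen's inequality, the probability in question is
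\[
\E\,\pi_{\bar\theta_T}(\X_\delta)\ge\Prob(\X_\delta)-\E\,h\bigl(F(\bar\theta_T)\bigr)\ge\Prob(\X_\delta)-h(s)\ge p.\qedhere
\]
\end{proof}

\end{document}
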